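# Zero Lyapunov exponents in lossless spatial recurrent networks with arbitrary feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The SpatialRNN stores its past in a linear second-order medium driven by nonlinear neurons. Its main stability guarantee concerns a frozen-time approximation and requires symmetric weights and weak feedback. We prove a guarantee for the exact time-varying Jacobians that requires neither. For tanh neurons, generic input weights, and any input signal perturbed by independent noise with a density, all Lyapunov exponents of every lossless block are almost surely zero. The noise may be arbitrarily weak and one-dimensional, and the feedback may be arbitrarily strong. For a single block with a power-bounded medium and Gaussian noise, the singular values after $m$ steps lie between $\exp(\pm m^{5/6+o(1)})$. We also show that neither the noise nor losslessness can be dropped. Under the original hypotheses, any nonzero feedback in a lossless block produces exponential growth for some switching sequence, while in a damped block it moves the top exponent strictly above its frozen-time value.

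## 1 Introduction

A recurrent neural network (RNN) learns long-range dependencies through products of state-to-state Jacobians. When these products grow or decay exponentially, training loses access to the distant past (Bengio et al., 1994). Conservative dynamics offer a partial remedy, since a volume-preserving update cannot contract every direction (Rusch and Mishra, 2021; Galimberti et al., 2021). Such an update can still expand some directions exponentially and contract others.

Salvador-Pomarol et al. (2026) recently introduced the SpatialRNN, whose neurons communicate through a wave-like medium. Their main theorem (Theorem 3.3) places the eigenvalues of each one-step Jacobian on circles of prescribed radii $\sqrt{\alpha_i}$. Backpropagation, however, multiplies different Jacobians together. Their stability theorem for these linear time-varying (LTV) products (Theorem A.3) requires $\alpha_i<1$, and the feedback it allows vanishes as $\alpha_i\to1$. They observe no exponential drift at $\alpha_i=1$, and leave open the characterization of LTV marginal stability.

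This gap leads to the question studied here: *When is the frozen-time radius the true growth rate of the gradients?*

In this paper, we show that it is the true rate at $\alpha_i=1$ as soon as the input contains a little noise (Theorem 3.3 below). The result holds for a much larger class of weights, including networks whose frozen-time dynamics are strongly unstable. The reason is that a lossless medium cannot dispose of the entropy injected by the noise. Its state therefore spreads out, and two neurons linked through the medium are seldom both unsaturated. Exponential growth requires such pairs to occur at a positive rate.

Two complementary results delimit this behavior. The frozen-time prediction fails under arbitrary switching, which settles the open question for the original model with one lossless block and otherwise contracting blocks (Proposition 3.1). It also fails in damped blocks, even with random inputs (Proposition 3.2).

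## 2 Model and Assumptions

With the tanh activation used in the original experiments, the SpatialRNN is

$$
h_t=\tanh(W_xx_t+W_\psi\psi_t+b_h),\qquad 
\psi_{t+1}=\overline W\psi_t+\overline{\overline W}\psi_{t-1}+Bh_t,
$$

where $x_t\in\mathbb R^p$ and $h_t,\psi_t\in\mathbb R^n$. In terms of $Z_t=(\psi_t,\psi_{t-1})$,

$$
Z_{t+1}=AZ_t+\mathsf Bh_t,\qquad
A=\begin{pmatrix}\overline W&\overline{\overline W}\\ \mathbb I&0\end{pmatrix},\quad
\mathsf B=\begin{pmatrix}B\\0\end{pmatrix},\quad
\mathsf C=\begin{pmatrix}W_\psi&0\end{pmatrix}.
$$

The neurons are partitioned into blocks of sizes $n_1,\dots,n_k$. Throughout, $\overline W$ and $\overline{\overline W}$ are block upper-triangular, while $B$ and $W_\psi$ are block diagonal. A subscript $i$ on these four matrices denotes the $i$th diagonal block. The original theorem assumes the following.

**(S)** For every $i$, $\overline{\overline W}_i=-\alpha_i\mathbb I$, $\overline W_i$ is symmetric, and $\|\overline W_i\|+\|B_i\|\|W_{\psi,i}\|<2\sqrt{\alpha_i}$. Moreover, $W_\psi=\Sigma B^\top$ for a diagonal matrix $\Sigma$.

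Our main theorem instead uses one assumption on the medium and one on the input.

**(W)** $\overline{\overline W}$ is invertible, and $A$ has spectral radius at most $1$.

**(N)** $x_t=\bar x_t+\xi_t$, where $(\bar x_t)$ is any deterministic sequence and the $\xi_t$ are i.i.d. with a law $\nu$ that has a density. The rows $w_l^\top$ of $W_x$ are nonzero and pairwise distinct up to sign.

We call block $i$ *lossless* if $|\det\overline{\overline W}_i|=1$. Under (W), all eigenvalues of a lossless block of the medium have modulus $1$.

**Remark 2.1.** If all $\alpha_i\le1$, then (S) implies (W), and block $i$ is lossless exactly when $\alpha_i=1$. Assumption (W) places no restriction on the diagonal blocks of $B$ and $W_\psi$. It also admits wave equations with a constant mode, which violate the norm bound in (S).

**Remark 2.2.** The condition on $W_x$ holds outside a null set of weights, even for $p=1$. It comes from the controllability theory of RNNs (Albertini and Dai Pra, 1995; Sontag and Sussmann, 1997). No moment condition is imposed on $\nu$.

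## 3 Exact Gradient Dynamics and Long-Term Memory

Let $D_t=\operatorname{diag}(1-h_{t,l}^2)$ and $A(D)=A+\mathsf BD\mathsf C$. The exact Jacobians are

$$
A_t=A(D_t),\qquad J_{t',t}=A_{t'}\cdots A_{t+1},\qquad J_m=J_{m,0}=\frac{\partial Z_{m+1}}{\partial Z_1}.
$$

The medium gradient $\partial Z_{t+m}/\partial h_t$ studied in the original paper equals $J_{t+m-1,t}\mathsf B$. After grouping the two time slices of each block, all these Jacobians are block upper-triangular. We mark their $i$th diagonal blocks, of size $2n_i$, with a superscript $(i)$, and write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

Under (S), the original theorem says that all eigenvalues of $A^{(i)}(D)$ have modulus $\sqrt{\alpha_i}$ whenever $0\le D\le\mathbb I$ is diagonal. It thus predicts $\frac1m\log\sigma_j(J_m^{(i)})\to\frac12\log\alpha_i$.

We call block $i$ *contracting* if $\|J^{(i)}_{t',t}\|\le C\theta^{t'-t}$ for some $\theta<1$ and every sequence of such matrices $D_t$. Theorem A.3 of the original paper gives a sufficient condition. The gradient dynamics are *LTV marginally stable* if $c\le\|J_m\|\le C$ for some $c>0$, all $m$, and every such sequence.

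We first show where the frozen-time prediction fails (Sec. 3.1), and then where it is exact (Sec. 3.2).

### 3.1 Nonrobustness of the Frozen-Time Rates

**Proposition 3.1 (Arbitrary switching).** *Assume (S) and $\alpha_i=1$.*

1. *If $W_{\psi,i}\ne0$, then $\|J^{(i)}_m\|$ grows exponentially along some periodic sequence $(D_t)$. If $W_x$ has rank $n$, an input sequence produces this $(D_t)$.*
2. *If all other blocks are contracting, in particular if $k=1$, then the gradient dynamics are LTV marginally stable if and only if $W_{\psi,i}=0$.*

*Proof.* See Appendix A.5. Two frozen-time matrices generate a pair of opposite shears. ∎

**Proposition 3.2 (Damped blocks).** *Assume (S), and (N) with $\bar x_t=0$. Suppose that $\alpha_j<1$ for all $j\ge i$ and that $W_{\psi,i}\ne0$. The Markov chain formed by blocks $i,\dots,k$ has an ergodic stationary law. Under every such law, almost surely,*

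$$
\lim_{m\to\infty}\tfrac1m\log\|J^{(i)}_m\|>\tfrac12\log\alpha_i .
$$

*Proof.* See Appendix A.6. The argument uses Furstenberg's criterion. ∎

Thus neither worst-case inputs nor damped blocks follow the frozen-time prediction. The remaining case is a lossless block with noisy inputs.

### 3.2 Robustness of Lossless Gradients

**Theorem 3.3 (Exact growth rates of lossless blocks).** *Assume (W) and (N). Let the initial state be arbitrary, and let block $i$ be lossless.*

*(a) Almost surely,*

$$
\lim_{m\to\infty}\tfrac1m\log\sigma_j(J^{(i)}_m)=0,\qquad j=1,\dots,2n_i .
$$

*(b) Suppose also that the powers of $A^{(i)}$ are bounded, that $\nu$ is Gaussian, and that either $i=k$ or $W_x$ has rank $n$. Then, almost surely,*

$$
\max_j\big|\log\sigma_j(J^{(i)}_m)\big|\le m^{5/6+o(1)} .
$$

*Proof.* See Appendices A.1–A.3. The state grows at most polynomially, so the block gains only $O(\log m)$ entropy in $m$ steps. At most times, its conditional law is therefore almost invariant under the translations caused by the noise. This makes $D_{t+s}\mathsf CA^{s-1}\mathsf BD_t$ small on average within the block. Every term of second or higher order in the expansion of the Jacobian contains such a factor. ∎

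Under (S) with $\alpha_i=1$, the powers of $A^{(i)}$ are automatically bounded. The theorem also applies far outside (S). For example, take $n=1$, $\overline W=0$, $\overline{\overline W}=-1$ and $BW_\psi=100$. The frozen-time spectral radius is then close to $100$ at $D=1$, yet both Lyapunov exponents are zero.

**Corollary 3.4 (Spectrum of the full network).** *Assume (W) and (N), and suppose that each block is lossless or contracting. Let $n_*=2\sum_{i\text{ lossless}}n_i>0$. Then, almost surely,*

$$
\lim_m\tfrac1m\log\sigma_j(J_m)=0\quad(j\le n_*),\qquad
\limsup_m\tfrac1m\log\sigma_j(J_m)<0\quad(j>n_*).
$$

*Proof.* See Appendix A.4. ∎

The network therefore has exactly $n_*$ directions that neither vanish nor explode exponentially, whatever the couplings above the block diagonal.

## 4 Consequences for the Benchmark Architectures

The original experiments use one lossless block that reads from several damped blocks. We consider such models under (S), with generic $W_x$.

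**Noise padded CIFAR-10.** After 32 steps, the input is i.i.d. Gaussian with $p=96$. Theorem 3.3(a) therefore describes the lossless block as the padding grows, with no change to the task. For the 88-neuron model, $W_x$ generically has rank $n$, so part (b) applies as well.

**Permuted sequential MNIST and copy task.** These inputs are discrete, so (N) does not hold as they stand. Part (a) applies to any infinite input stream of either kind once arbitrarily weak continuous noise is added.

## 5 Conclusion

We showed that lossless blocks of a SpatialRNN have zero Lyapunov exponents along noisy input trajectories, without symmetry or norm constraints on the feedback. For the original architecture, with one lossless block followed by damped ones and i.i.d. inputs satisfying (N), the picture is complete. In the stationary regime of the damped blocks, the frozen-time radius of block $i$ is its true growth rate exactly when $\alpha_i=1$ or $W_{\psi,i}=0$.

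**Related work.** The closest results are those of Salvador-Pomarol et al. (2026) discussed above, together with their determinant identity (Proposition A.4). Galimberti et al. (2021) bound the norms of symplectic Jacobians from below and give an example with exploding gradients. Rusch and Mishra (2021) bound the gradients of undamped oscillator networks for sufficiently small time steps. Our theorem controls every singular value, at a fixed step and over an infinite horizon. Protasov and Voynov (2014) characterize matrix families whose products have constant spectral radius. Noise can create positive exponents in damped oscillators (Baxendale, 2026) and in conservative systems on compact spaces (Blumenthal et al., 2022). Conversely, infinite invariant measures are associated with subexponential instability (Gaspard and Wang, 1988; Korabel and Barkai, 2009) and with escape of mass (Bénard, 2020). Escape of mass alone would not suffice here, because the region where a neuron is unsaturated is unbounded.

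Several tools in the proofs are borrowed. The passage from slow entropy growth to almost invariance follows Kaimanovich and Vershik (1983) and Benjamini et al. (2015). The conditioning step in Appendix A.3 is in the spirit of Marton (1986). The pole argument in Lemma A.1 goes back to Sussmann (1992), and the two shears in Proposition 3.1 are classical for random Schrödinger operators (Bougerol and Lacroix, 1985).

**Limitation.** Theorem 3.3 gives subexponential bounds rather than uniform ones. It is asymptotic, so it does not by itself account for measurements at a fixed sequence length. Its lower bounds concern the medium state, which the readout uses directly. They do not extend to $\partial h_{t+m}/\partial h_t$, which carries an additional factor $D_{t+m}$. We do not claim that the exponent $5/6$ is optimal.

**Future work.** Natural next steps are to determine the optimal exponent, to treat inputs from a finite alphabet, and to study unbounded activations.

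## Broader Impact Statement

This work is theoretical. It bears on the design of stable sequence models and raises no concerns specific to it.

## Appendix A: Supplementary Theoretical Analysis

We write $u_t=W_x\bar x_t+b_h$ and, more generally, allow any deterministic *drive* $u_t\in\mathbb R^n$. Thus

$$
h_t=\tanh(a_t+W_x\xi_t),\qquad a_t=\mathsf CZ_t+u_t .
$$

Let $K_s=\mathsf CA^{s-1}\mathsf B$. Let $\mathcal R=\sum_{s\ge0}A^s\operatorname{ran}\mathsf B$ be the reachable subspace, which is invariant under $A$ and $A^{-1}$. Since $A^{-1}\mathsf Bv=(0,\overline{\overline W}{}^{-1}Bv)$,

$$
\mathsf CA^{-1}\mathsf B=0,\qquad A(D)^{-1}\mathsf B=A^{-1}\mathsf B,\qquad A(D)=(\mathbb I+\mathsf BD\mathsf CA^{-1})A. \tag{1}
$$

The matrix $\mathbb I+\mathsf BD\mathsf CA^{-1}$ is unipotent and preserves $\mathcal R$. For fixed $\xi_t$, the update $Z_t\mapsto Z_{t+1}$ is invertible, because $\psi_t$ is a component of both states. It is therefore a diffeomorphism of $\mathcal R$ with constant Jacobian determinant $\det(A|_{\mathcal R})$. Similarly, $\det A_t^{(i)}=\det A^{(i)}$.

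### A.1 Preliminary Lemmas

For $\tau\in[-1,1]^n$, define $\phi_\tau:\mathbb R^p\to\mathbb R^n$ by

$$
\phi_\tau(\xi)_l=\frac{\tanh(w_l^\top\xi)}{1+\tau_l\tanh(w_l^\top\xi)} .
$$

The addition formula for tanh gives

$$
h_t=\tau+d_t\,\phi_\tau(\xi_t),\qquad \tau=\tanh a_t,\qquad d_t=\operatorname{diag}(\operatorname{sech}^2a_{t,l}). \tag{2}
$$

Including $\tau_l=\pm1$ makes the family $\phi_\tau$ compact, which will give estimates that are uniform in the state. We call a list of functions *independent* if no nontrivial linear combination of them is constant.

**Lemma A.1 (Independence).** *Assume (N).*

1. *For each $\tau\in[-1,1]^n$, the components of $\phi_\tau$ are independent.*
2. *For each $a\in\mathbb R^n$, the $2n$ functions $\tanh(a_l+w_l^\top\xi)$ and $\operatorname{sech}^2(a_l+w_l^\top\xi)$ are independent.*

*Proof.* Restrict to a line $\xi=se$ on which the numbers $v_l=w_l^\top e$ are nonzero and have distinct absolute values.

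For part 1, the derivative of the $l$th component is $v_l(\cosh v_ls+\tau_l\sinh v_ls)^{-2}$. As $s\to\infty$, it is asymptotic to a nonzero multiple of $e^{2|v_l|s}$ or $e^{-2|v_l|s}$. These rates are distinct for distinct $l$, so the derivatives are linearly independent.

For part 2, continue a nontrivial combination to complex $s$. Among the neurons that occur in it, take the one with the largest $|v_l|$. Its two functions have a simple and a double pole at a point with imaginary part $\pi/(2|v_l|)$. The other terms are holomorphic there, so the combination has a pole. ∎

We use two standard consequences of analyticity. First, an analytic map whose derivative is onto at one point has this property almost everywhere, and so maps laws with densities to laws with densities. Second, if an analytic $f:\mathbb R^p\to\mathbb R^N$ has independent components, its partial derivatives at various points span $\mathbb R^N$. The derivative of $(\zeta_1,\dots,\zeta_N)\mapsto\sum_{r=1}^N(-1)^{r-1}f(\zeta_r)$ is then onto somewhere, and hence almost everywhere.

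**Lemma A.2 (Uniform spreading).** *Assume (N), and let $S_\tau=\sum_{r=1}^n(-1)^{r-1}\phi_\tau(\zeta_r)$. For every $\delta>0$ there is $\eta\in(0,1]$ with the following property. For all $\tau$ and $l$, every Borel set $E$ with $\nu^{\otimes n}(S_\tau\in E)\ge\delta$ contains two points that differ only in coordinate $l$, and by at least $\eta$.*

*Proof.* Fix $\tau_0$. By Lemma A.1, almost every point of $\mathbb R^{pn}$ has a ball around it on which $S_{\tau_0}$, completed by a linear map to $\mathbb R^{pn-n}$, has derivative close to a fixed invertible matrix. The same holds on that ball for all $\tau$ near $\tau_0$, so the completed maps are uniformly bi-Lipschitz there.

Finitely many such balls, intersected with a set on which the density of $\nu^{\otimes n}$ is bounded, carry mass at least $1-\delta/2$. For $\tau$ near $\tau_0$, the image of this mass under $S_\tau$ has density at most some $C$ and is supported in $[-C,C]^n$. By compactness of $[-1,1]^n$, one constant $C$ serves for all $\tau$.

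Hence $E\cap[-C,C]^n$ has volume at least $\delta/(2C)$. By Fubini's theorem, some line parallel to $e_l$ meets $E$ in a set of length at least $\delta/(2C)^n$. ∎

**Lemma A.3 (Smoothing).** *Assume (W) and (N). For every drive and every deterministic $Z_1\in\mathcal R$, the law of $Z_t$ has a density on $\mathcal R$ for all large $t$.*

*Proof.* Let $\mathcal T_t\subset\mathcal R$ be the range of the derivative of $Z_t$ with respect to $(\xi_1,\dots,\xi_{t-1})$. By (1),

$$
\mathcal T_{t+1}=A_t\big(\mathcal T_t+\operatorname{ran}(A^{-1}\mathsf BD_tW_x)\big).
$$

Choose $t$ and a noise history that maximize $\dim\mathcal T_t$. Every continuation has the same dimension, so $\operatorname{ran}(A^{-1}\mathsf BD_tW_x)\subset\mathcal T_t$ for every $\xi_t$. By Lemma A.1, the ranges of $D_tW_x$ span $\mathbb R^n$ as $\xi_t$ varies. Therefore $\operatorname{ran}(A^{-1}\mathsf B)\subset\mathcal T_t$.

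It follows that $\mathcal T_{t+1}=A_t\mathcal T_t\subset A\mathcal T_t+\operatorname{ran}\mathsf B=A\mathcal T_t$, with equality by dimension. Repeating the argument along a continuation gives $\operatorname{ran}(A^{-1}\mathsf B)\subset A^s\mathcal T_t$ for all $s\ge0$. The ranges of $A^{-s-1}\mathsf B$ span $\mathcal R$, so $\mathcal T_t=\mathcal R$, and this persists at later times. Analyticity gives the claim. ∎

Let $\gamma_L\ge1$ be the least common bound for the norms of $A^s$, $A^s\mathsf B$, $\mathsf CA^s$ and $K_{s+1}$ over $0\le s\le L$. Under (W), $\gamma_L$ grows at most polynomially.

**Lemma A.4 (Growth requires unsaturated pairs).** *Over a window of at most $L$ consecutive times, the product of the $A_t$ has norm at most $2L\gamma_L^2e^{\gamma_L\vartheta}$, where*

$$
\vartheta=\sum_{t<t'\text{ in the window}}\|D_{t'}K_{t'-t}D_t\| .
$$

*The same bound holds for each diagonal block, with $D^{(i)}$ and $K^{(i)}$ in place of $D$ and $K$.*

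*Proof.* Expand the product of the matrices $A+\mathsf BD_t\mathsf C$. The term that uses the feedback at times $t_1<\dots<t_r$ has the form

$$
A^a\mathsf B\,D_{t_r}K_{t_r-t_{r-1}}D_{t_{r-1}}\cdots K_{t_2-t_1}D_{t_1}\,\mathsf CA^b .
$$

Group the times into pairs $(t_1,t_2),(t_3,t_4),\dots$, and bound each connecting kernel and outer factor by $\gamma_L$. The terms with $r=2q$ contribute at most $\gamma_L^{q+1}\vartheta^q/q!$. Those with $r=2q+1$ contribute at most $L\gamma_L^{q+2}\vartheta^q/q!$, since the unpaired time has at most $L$ positions. Summing over $q\ge0$ gives the bound. The same expansion applies to each diagonal block. ∎

### A.2 From Small Information to Anticoncentration

We write $\mathcal L$ for a law, $\mathrm{KL}$ for relative entropy, $I$ for mutual information, and $\mathrm{TV}$ for total variation distance. For a law $q$ on $\mathbb R$, $q+b$ denotes its translate by $b$. For all $b$ and $c$,

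$$
\min(|b|,1)\,q([c-1,c+1])\le4\,\mathrm{TV}(q,q+b). \tag{3}
$$

Indeed, let $g$ be the projection onto $[c-2,c+2]$, which has oscillation $4$. The function $g(x+b)-g(x)$ has constant sign, and its absolute value is at least $\min(|b|,1)$ on $[c-1,c+1]$. Integrating it against $q$ gives (3).

In the next lemma, $X$ will be a coordinate of the lossless block and $Y$ will describe the blocks that feed it. The same noise moves both, and the proof separates the two effects.

**Lemma A.5 (Anticoncentration).** *Assume (N). Let $\psi,Y,\xi$ be random vectors and $X$ a real random variable. Let $\tau\in[-1,1]^n$, $\lambda\in\mathbb R^n$ and a matrix $M$ be functions of $\psi$, with $Me_l=0$. Set*

$$
X'=X+\lambda^\top\phi_\tau(\xi),\quad Y'=Y+M\phi_\tau(\xi),\quad U=(\psi,Y),\quad U'=(\psi,Y').
$$

*Suppose that $I(\xi;X\mid U)+I(\xi;X'\mid U')\le\epsilon$, and that $\mathbb E\,\mathrm{KL}(\mathcal L(\xi\mid V)\,\|\,\nu)\le R$ for $V=U$ and $V=U'$. Let $\Gamma(U)=\sup_c\Pr(|X-c|\le1\mid U)$. Then, for every $\Lambda\ge1$,*

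$$
\mathbb E\big[\min(|\lambda_l|,1)\,\Gamma(U)\big]\le C_\Lambda\sqrt\epsilon+nR/\Lambda,
$$

*where $C_\Lambda$ depends only on $\Lambda$, $\nu$ and $W_x$.*

*Proof.* The pairs $(U,\xi)$ and $(U',\xi)$ determine each other. Hence $\mathcal L(X'\mid U',\xi)=\mathcal L(X\mid U,\xi)+\lambda^\top\phi_\tau(\xi)$. Two applications of Pinsker's inequality give

$$
\mathbb E\,\mathrm{TV}\big(\mathcal L(X'\mid U'),\ \mathcal L(X\mid U)+\lambda^\top\phi_\tau(\xi)\big)\le\sqrt\epsilon. \tag{4}
$$

We now build a chain that alternates forward and backward steps. Draw $U_0=(\psi,Y_0)$ from $\mathcal L(U)$. For $r=1,\dots,n$, draw $\zeta_r$ from $\mathcal L(\xi\mid U=U_{r-1})$ if $r$ is odd, and from $\mathcal L(\xi\mid U'=U_{r-1})$ if $r$ is even. Set

$$
U_r=(\psi,Y_r),\qquad Y_r=Y_{r-1}+(-1)^{r-1}M\phi_\tau(\zeta_r).
$$

Each triple $(U_{r-1},\zeta_r,U_r)$ is distributed as $(U,\xi,U')$ or as its reverse.

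Let $q_r=\mathcal L(X\mid U=U_r)$ for even $r$, and $q_r=\mathcal L(X'\mid U'=U_r)$ for odd $r$. With $S_\tau$ as in Lemma A.2, we have $U_n=(\psi,Y_0+MS_\tau)$. By (4) and the triangle inequality,

$$
e(U_0):=\mathbb E\big[\mathrm{TV}(q_n,\,q_0+\lambda^\top S_\tau)\mid U_0\big]
\quad\text{satisfies}\quad \mathbb E\,e(U_0)\le n\sqrt\epsilon .
$$

By the chain rule, $\kappa(U_0):=\mathrm{KL}(\mathcal L(\zeta_1,\dots,\zeta_n\mid U_0)\,\|\,\nu^{\otimes n})$ has mean at most $nR$. So $\kappa(U_0)\le\Lambda$ except with probability $nR/\Lambda$.

Fix a value of $U_0$ with $\kappa(U_0)\le\Lambda$. Then $q_n$ is a function $q(MS_\tau)$ of $MS_\tau$. Define

$$
E=\{v\in\mathbb R^n:\ \mathrm{TV}(q(Mv),\,q_0+\lambda^\top v)\le2e(U_0)\}.
$$

Markov's inequality gives $\Pr(S_\tau\in E\mid U_0)\ge\frac12$. The inequality $\mathrm{KL}(\mu\|\mu')\ge\mu(F)\log(1/\mu'(F))-\log2$, valid for every event $F$, then gives $\nu^{\otimes n}(S_\tau\in E)\ge e^{-2\Lambda}/4$.

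By Lemma A.2, $E$ contains $v$ and $v+be_l$ with $|b|\ge\eta$, where $\eta$ depends only on $\Lambda,\nu,W_x$. Since $Me_l=0$, both points have the same $q(Mv)$. Thus $\mathrm{TV}(q_0,q_0+\lambda_lb)\le4e(U_0)$, and (3) yields

$$
\eta\min(|\lambda_l|,1)\,\Gamma(U_0)\le16\,e(U_0).
$$

Integrate this bound, and use $\min(|\lambda_l|,1)\Gamma\le1$ on the exceptional event. This proves the lemma with $C_\Lambda=16n/\eta$. ∎

### A.3 Proof of Theorem 3.3

**Step 1: Reductions.** Blocks $1,\dots,i-1$ do not influence the later ones, so we discard them and take $i=1$. Since $|\det J_m^{(1)}|=1$, we have $\sigma_1\ge1$ and $\sigma_{2n_1}\ge\sigma_1^{-(2n_1-1)}$. It is therefore enough to bound $\log\|J^{(1)}_m\|$ from above.

Subtracting $A^{t-1}Z_1$ from $Z_t$ changes only the drive, so we may assume $Z_1=0$. Finitely many factors of $J_m^{(1)}$ do not affect the conclusions. By Lemma A.3, it then suffices to prove them for every drive and Lebesgue-almost every initial state in $\mathcal R$.

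Choose linear coordinates $Z=(z,y)$ on $\mathcal R$, where $y$ parametrizes the projection of $\mathcal R$ onto blocks $2,\dots,k$. If $k=1$, then $y$ is absent. We take $Z_1$ uniform on a unit cube and independent of the noise, and call the resulting law $P$. Countably many cubes cover $\mathcal R$. Below, $C$ denotes constants independent of $m$, $t$, $L$, $\Lambda$, $T$ and $Q$.

For fixed $\xi_t$, both $Z_t\mapsto Z_{t+1}$ and $y_t\mapsto y_{t+1}$ are diffeomorphisms with constant Jacobian determinants. The ratio of these determinants is the determinant of $A^{(1)}$ on an invariant subspace, which has modulus $1$. Hence they have the same modulus $\beta\in(0,1]$, and $\beta=1$ if $k=1$.

**Step 2: The entropy budget.** Fix $m\ge2$ and any probability measure $Q\le m^2P$. All information quantities in Steps 2 and 3 are computed under $Q$. Let $H$ denote differential entropy, and set

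$$
\mathcal I_t(V)=\mathbb E_Q\,\mathrm{KL}(\mathcal L(\xi_t\mid V)\,\|\,\nu).
$$

If $V'$ is a function of $V$, then $\mathcal I_t(V)-\mathcal I_t(V')=I(\xi_t;V\mid V')\ge0$. Since $Z_t$ is a function of $(Z_1,\xi_1,\dots,\xi_{t-1})$, the chain rule gives

$$
\sum_{t\le m}\mathcal I_t(Z_t)\le\mathrm{KL}(Q\|P)\le2\log m. \tag{5}
$$

For $V\in\{Z_t,Z_{t+1},y_t,y_{t+1}\}$, the variable $V$ is bounded and $(V,\xi_t)$ has a bounded density with respect to $\mathrm{Leb}\otimes\nu$. So $H(V)$ and $\mathcal I_t(V)$ are finite, and the entropy of the pair relative to $\mathrm{Leb}\otimes\nu$ is $H(V)-\mathcal I_t(V)$. A change of variables gives

$$
\mathcal I_t(Z_{t+1})=\mathcal I_t(Z_t)+H(Z_{t+1})-H(Z_t)-\log\beta, \tag{6}
$$

and the same identity holds with $y$ in place of $Z$. Define

$$
\epsilon_t=\mathcal I_t(Z_t)-\mathcal I_t(y_t)+\mathcal I_t(Z_{t+1})-\mathcal I_t(y_{t+1}),\qquad
R_t=\mathcal I_t(Z_t)+\mathcal I_t(Z_{t+1}).
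$$

In $\epsilon_t$, the two terms $\log\beta$ cancel, and the entropy differences combine into $H(z_{t+1}\mid y_{t+1})-H(z_t\mid y_t)$.

By (W) and the boundedness of tanh, $\|Z_{m+1}\|\le Cm^C$. Hence $H(Z_{m+1})$ and $H(z_{m+1}\mid y_{m+1})$ are at most $C\log m$. Also $H(Z_1)\ge-2\log m$ and $H(y_1)\le0$. Telescoping (6) and using (5), we obtain

$$
\sum_{t\le m}\epsilon_t\le C\log m,\qquad \sum_{t\le m}R_t\le m|\log\beta|+C\log m. \tag{7}
$$

**Step 3: Unsaturated pairs are rare.** Fix $t\le m$, a lag $1\le s\le L$, and neurons $j,l$ in block 1. We apply Lemma A.5 with $\psi=\psi_t$, $\xi=\xi_t$, $\tau=\tanh a_t$ and

$$
X=e_j^\top\mathsf CA^{s-1}(AZ_t+\mathsf B\tau),\qquad \lambda^\top=e_j^\top K_sd_t .
$$

Let $Y$ and $M$ consist of the rows in blocks $2,\dots,k$ of $\overline W\psi_t+\overline{\overline W}\psi_{t-1}+B\tau$ and of $Bd_t$, respectively. Since $B$ is block diagonal, $Me_l=0$. By (2), $X'=e_j^\top\mathsf CA^{s-1}Z_{t+1}$, and $Y'$ is the part of $\psi_{t+1}$ in blocks $2,\dots,k$.

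The pair $(U,X)$ is a function of $Z_t$. Moreover, $y_t$ is a function of $U$, because $\overline{\overline W}$ is block upper-triangular and invertible. Likewise, $(U',X')$ is a function of $Z_{t+1}$, and $y_{t+1}$ is a function of $U'$. The hypotheses of Lemma A.5 therefore hold with $\epsilon=\epsilon_t$ and $R=R_t$.

Unrolling the dynamics gives

$$
a_{t+s,j}-u_{t+s,j}-X=e_j^\top K_s(h_t-\tau)+\sum_{r=1}^{s-1}e_j^\top K_{s-r}h_{t+r},
$$

and the right side is at most $CL\gamma_L$ in absolute value. Consequently,

$$
(d_{t+s})_{jj}\le\min\big(1,\ 4e^{-2(|X+u_{t+s,j}|-CL\gamma_L)}\big).
$$

Covering $\mathbb R$ by intervals of length $2$ gives $\mathbb E_Q[(d_{t+s})_{jj}\mid U]\le CL\gamma_L\Gamma(U)$. Also $|\lambda_l|\le\gamma_L\min(|\lambda_l|,1)$, and $\lambda_l$ is a function of $U$. Hence

$$
\mathbb E_Q\big|(d_{t+s}K_sd_t)_{jl}\big|\le CL\gamma_L^2\big(C_\Lambda\sqrt{\epsilon_t}+R_t/\Lambda\big).
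$$

Define $\Theta_{m,L}=\sum_{t\le m}\sum_{s\le L}\|d^{(1)}_{t+s}K^{(1)}_sd^{(1)}_t\|$. By (7) and the Cauchy–Schwarz inequality, $\mathbb E_Q\Theta_{m,L}\le\Xi$, where

$$
\Xi=CL^2\gamma_L^2\Big(C_\Lambda\sqrt{m\log m}+\frac{m|\log\beta|+\log m}{\Lambda}\Big).
$$

This holds for every $Q\le m^2P$. If the event $\{\Theta_{m,L}>\Xi\}$ had probability at least $m^{-2}$, conditioning $P$ on it would give a contradiction. Therefore

$$
P(\Theta_{m,L}>\Xi)<m^{-2}. \tag{8}
$$

**Step 4: Proof of (a).** If $\|W_x\xi_t\|_\infty\le T$, then $D_t\le e^{2T}d_t$, because $|(\log\operatorname{sech}^2)'|\le2$. Let $N_{m,T}$ count the times $t\le m$ with $\|W_x\xi_t\|_\infty>T$. Each such time belongs to at most $2L$ pairs of lag at most $L$. Splitting $1,\dots,m$ into windows of length at most $L$ and applying Lemma A.4 gives

$$
\log\|J^{(1)}_m\|\le\Big\lceil\frac mL\Big\rceil\log(2L\gamma_L^2)+\gamma_Le^{4T}\Theta_{m,L}+2L\gamma_L^2N_{m,T}. \tag{9}
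$$

Fix integers $L,T,\Lambda\ge1$. By (8), the Borel–Cantelli lemma and the law of large numbers, almost surely

$$
\limsup_m\frac{\log\|J^{(1)}_m\|}m\le\frac{\log(2L\gamma_L^2)}L+\frac{CL^2\gamma_L^3e^{4T}|\log\beta|}\Lambda+2L\gamma_L^2\,\nu(\|W_x\xi\|_\infty>T).
$$

Let $\Lambda\to\infty$, then $T\to\infty$, and finally $L\to\infty$. The right side tends to zero, since $\gamma_L$ grows at most polynomially.

**Step 5: Proof of (b).** Suppose first that only one block remains after Step 1. Then $\beta=1$ and $\gamma_L$ is bounded. Take $\Lambda=1$, $L=\lceil m^{1/6}\rceil$ and $T=C_0\sqrt{\log m}$. For large $C_0$, Gaussian tail bounds give $N_{m,T}=0$ for all large $m$, almost surely. By (8), (9) and the Borel–Cantelli lemma, eventually

$$
\log\|J^{(1)}_m\|\le Cm^{5/6}\log m+Ce^{4C_0\sqrt{\log m}}\,m^{1/3}\sqrt{m\log m}=m^{5/6+o(1)} .
$$

Suppose instead that $W_x$ has rank $n$, so that $W_x\xi_t$ is a nondegenerate Gaussian vector. Condition on its components in blocks $2,\dots,k$, at all times. Those blocks become deterministic. The components in block 1 remain independent Gaussian vectors with a fixed nonsingular covariance, and their conditional means can be absorbed into the drive. The forcing from the later blocks can also be absorbed, by subtracting the response of the linear medium to it. What remains is a single lossless block with input matrix $\mathbb I$, to which the first case applies. ∎

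### A.4 Proof of Corollary 3.4

Consider uniformly bounded block upper-triangular matrices with $q$ diagonal blocks. Suppose that, within times $1,\dots,m$, every product of $\ell$ consecutive copies of a diagonal block has norm at most $G\theta^\ell$, where $G\ge1$ and $0<\theta\le1$. Then the full product has norm at most

$$
Cm^{q-1}G^q\theta^m, \tag{10}
$$

because each term in its expansion changes block at most $q-1$ times.

For a lossless block, $J^{(i)}_{t',t}=J^{(i)}_{t'}(J^{(i)}_t)^{-1}$. By Theorem 3.3, its norm is almost surely at most $e^{o(m)}$, uniformly over $t\le t'\le m$. So (10) with $\theta=1$ gives $\sigma_1(J_m)\le e^{o(m)}$.

Each exterior power $\wedge^rJ_m$ is block triangular, with diagonal blocks $\bigotimes_i\wedge^{r_i}J^{(i)}_m$ where $\sum_ir_i=r$. For $r=n_*$, one of these is the product of the lossless determinants, which is $\pm1$. Hence $\sigma_1\cdots\sigma_{n_*}\ge1$. Together with the bound on $\sigma_1$, this proves the first claim.

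For $r=n_*+1$, every diagonal block contains a contracting factor. Thus (10) gives $\sigma_1\cdots\sigma_{n_*+1}\le e^{o(m)}\theta^m$ for some $\theta<1$, which proves the second claim. ∎

### A.5 Proof of Proposition 3.1

Choose a neuron $l$ in block $i$ whose row of $W_\psi$ is nonzero, and let $b_l$ be the corresponding column of $B_i$. Set $F=A^{(i)}(\mathbb I)$ and $F'=A^{(i)}(\mathbb I-\frac12e_le_l^\top)$. Their upper-left blocks differ by $\Delta=-\frac12\Sigma_{ll}b_lb_l^\top$, which is symmetric and nonzero. Direct multiplication gives

$$
F'F^{-1}=\begin{pmatrix}\mathbb I&\Delta\\0&\mathbb I\end{pmatrix},\qquad
F^{-1}F'=\begin{pmatrix}\mathbb I&0\\-\Delta&\mathbb I\end{pmatrix}.
$$

Therefore

$$
\operatorname{tr}\big[(F'F^{-1})^q(F^{-1}F')^q\big]=2n_i-q^2\operatorname{tr}\Delta^2,
$$

which is less than $-2n_i$ for large $q$.

The upper-left block of $F$ is symmetric with norm less than $2$. So $F$ is diagonalizable with eigenvalues on the unit circle, and $F^{-1}$ is a limit of positive powers of $F$. Some finite product of $F$ and $F'$ therefore has trace less than $-2n_i$, and hence spectral radius greater than $1$. Repeating this product gives exponential growth. If $W_x$ has rank $n$, the input can set every preactivation at every step, and $\operatorname{sech}^2$ attains both $1$ and $\frac12$. This proves part 1 and necessity in part 2.

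If $W_{\psi,i}=0$, then $J^{(i)}_m=(A^{(i)})^m$ is bounded and has determinant $1$, so $\|J_m\|\ge1$. In the triangular expansion of $J_m$, each term has at most one stretch of time in block $i$. The other stretches decay geometrically in their lengths, so the sum is uniformly bounded. ∎

### A.6 Proof of Proposition 3.2

We use Furstenberg's criterion in the following form (Ledrappier, 1986; Blumenthal et al., 2022, Theorem 2.8). Let $Z_{t+1}=f_{\xi_t}(Z_t)$ be generated by i.i.d. continuous maps of a complete metric space, with an ergodic stationary law $\mu$. Let $\mathcal A(\xi,Z)\in GL_d(\mathbb R)$, $d\ge2$, be measurable and bounded, with bounded inverse. If all Lyapunov exponents of the products of $\mathcal A(\xi_t,Z_t)$ coincide, then there is a measurable family of probability measures $\pi_Z$ on projective space such that

$$
\mathcal A(\xi,Z)_*\pi_Z=\pi_{f_\xi(Z)}\qquad\text{for }\nu\otimes\mu\text{-almost every }(\xi,Z). \tag{11}
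$$

**Stationary laws.** Discard the earlier blocks and take $i=1$. Then $A$ has spectral radius less than $1$. The chain is Feller with bounded orbits, so it has an ergodic stationary law $\mu$. The state modulo $\mathcal R$ tends to zero, so $\mu(\mathcal R)=1$. By Lemma A.3, stationarity and dominated convergence, $\mu$ has a density on $\mathcal R$. Hence $(Z_{t+1},\xi_t)$ has a density with respect to $\mathrm{Leb}\otimes\nu$, and $\mathcal L(\xi_t\mid Z_{t+1})\ll\nu$ almost surely.

**The quotient.** The $2n_1$ exponents of $J^{(1)}_m$ sum to $n_1\log\alpha_1$. If the proposition fails, they all coincide.

Let $\mathcal N=\bigcap_{s\ge0}\ker\mathsf C^{(1)}(A^{(1)})^s$, which is invariant under every $A^{(1)}(D)$. Let $\mathsf c_l$ be any nonzero row of $\mathsf C^{(1)}$, let $\mathsf b_l$ be the matching column of $\mathsf B^{(1)}$, and set $v_l=(A^{(1)})^{-1}\mathsf b_l$. Then $\mathsf c_lv_l=0$ by (1), while $\mathsf c_lA^{(1)}v_l=\mathsf c_l\mathsf b_l=\Sigma_{ll}\|\mathsf b_l\|^2\ne0$. So $v_l$ and $\mathsf b_l$ are linearly independent modulo $\mathcal N$.

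The products induced on $\mathbb R^{2n_1}/\mathcal N$ also have equal exponents. We obtain measures $\pi_Z$ on its projective space that satisfy (11).

**Invariance under shears.** Start from $Z\sim\mu$ and alternate $2n$ steps. At an odd step $r$, draw $\zeta_r$ from $\nu$ and apply the update. At an even step, draw $\zeta_r$ from the conditional law of $\xi_t$ given that $Z_{t+1}$ is the current state, and undo the update. Every step has the stationary joint law, so (11) holds along the whole path. Given $Z$, the law of $(\zeta_r)$ is absolutely continuous with respect to $\nu^{\otimes2n}$.

The shared slice $\psi_t$ never changes, and neither does $a=\mathsf CZ+b_h$. Put

$$
S=\sum_{r=1}^{2n}(-1)^{r-1}\tanh(a+W_x\zeta_r),\qquad
S'=\sum_{r=1}^{2n}(-1)^{r-1}\operatorname{sech}^2(a+W_x\zeta_r).
$$

By (1), the final state is $Z+A^{-1}\mathsf BS$. The accumulated matrix is $\mathcal G(S')$, where $\mathcal G(v)$ is the first diagonal block of $\mathbb I+A^{-1}\mathsf B\operatorname{diag}(v)\mathsf C$. It satisfies $\mathcal G(v+v')=\mathcal G(v)\mathcal G(v')$. Thus, almost surely,

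$$
\pi_{Z+A^{-1}\mathsf BS}=\mathcal G(S')_*\pi_Z .
$$

By Lemma A.1, $(S,S')$ has a density on $\mathbb R^{2n}$ given $Z$. The identity therefore holds on a set of pairs of positive volume. By Fubini's theorem, this set contains two pairs that differ only in $S'_l$. So, for almost every $Z$, the measure $\pi_Z$ is invariant under $\mathbb I+\delta v_l\mathsf c_l$ for some $\delta\ne0$.

**The contradiction.** Under iteration of this shear, every direction outside $\ker\mathsf c_l$ converges to the direction of $v_l$, which lies in $\ker\mathsf c_l$. By Poincaré recurrence, $\pi_Z$ is supported on $\ker\mathsf c_l$. This holds for every nonzero row, so $\pi_Z$ is supported on $\ker\mathsf C^{(1)}$, where $A^{(1)}_t$ agrees with $A^{(1)}$.

Iterating (11) along the stationary chain now shows that $\pi_Z$ is supported on $\ker\mathsf C^{(1)}(A^{(1)})^s$ for every $s\ge0$. The intersection of these subspaces is zero in the quotient, which is impossible for a probability measure on projective space. ∎
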